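# The Limiting Expected Cycle Time in Persistent Monitoring: A Linear Program for Randomized Policies and Undecidability for Deterministic Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study robots that must satisfy a temporal logic formula while repeating a task. The cost is the limit superior of the expected duration of the $n$th repetition. This cost has previously been optimized by replacing it with the average cost per cycle. We analyze the original cost on finite Markov decision processes (MDPs). Over randomized policies, its optimal value is given by a linear program of size polynomial in the MDP and in the least common multiple of the periods of its accepting components. Deterministic policies have the same value if every initial state lies in a feasible end component with a random transition. For general MDPs, comparing the optimal value over deterministic history-dependent policies with an integer is undecidable. This holds for one robot in a directed environment with one door, which opens at a random time and then stays open. Nevertheless, the deterministic value of every finite MDP can be computed to any prescribed accuracy.**

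***Index Terms*—Average cost per cycle, linear programming, Markov decision process (MDP), persistent monitoring, temporal logic, undecidability.**

## I. Introduction

A persistent monitoring mission combines a linear temporal logic (LTL) specification with a task $\psi$ that should be executed often. The interval between two consecutive executions is called a cycle. For deterministic systems, Smith *et al.* [2] minimize the limit superior of the cycle durations. For MDPs, the established criterion is the average cost per cycle (ACPC) [3], [4].

Deng, Chen, and Belta [1] consider robots moving among doors that evolve as Markov chains. Their Problem 1 asks for a deterministic history-dependent policy that satisfies the specification with maximal probability and minimizes

$$J=\limsup_{n\to\infty}\mathsf E[D_n],\tag{1}$$

where $D_n$ is the duration of the $n$th cycle. They then pass to the ACPC, for which they develop approximation algorithms. The two criteria give different guarantees. A bound on (1) controls the expected duration of every sufficiently late cycle. A bound on the ACPC allows, for example, every tenth cycle to be very long.

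In this paper, we ask when this replacement preserves the optimal value, and whether (1) can be optimized when it does not. We obtain three results.

First, for randomized policies, we give an exact linear program. On a single accepting component, the optimal value lies between the optimal ACPC and $d$ times the optimal ACPC, where $d$ is a period computed from the transition graph. The factor $d$ is sharp. If that component has a random transition, deterministic policies have the same value, and it is computable in time polynomial in the explicit MDP.

Second, Problem 1 of [1] is undecidable as posed. We use one robot, a directed environment, one door that eventually stays open, and the formula $\mathsf{GF}\psi$. Each possible opening time of the door produces one deterministic run. The expectation in (1) couples these runs, and can force them to form the columns of a tiling. In these instances all policies have the same ACPC.

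Third, the deterministic value can always be approximated to any accuracy. Consequently, its threshold problem is complete for the co-recursively enumerable sets.

## II. Problem Formulation

### A. Model and Cost

We work with a finite MDP $\mathcal M=(Q,\iota,U,P,g)$ with rational data, initial distribution $\iota$, and durations $g(q,u)>0$. It has a set $Q_\psi$ of *marked* states and Rabin pairs $(B_i,F_i)$. A run is accepted if, for some $i$, it visits $B_i$ finitely often and $F_i$ infinitely often. The product of robots, doors, and specification automaton in [1] has this form.

Let $N_t$ be the number of marked states among $q_0,\dots,q_t$. Define

$$D_n=\sum_{t:\,N_t=n}g(q_t,u_t),$$

with $D_n=\infty$ if the run has at most $n$ marked visits. A policy is *admissible* if its run is accepted almost surely.

*Problem 1:* Determine the infima $J_{\rm ran}$ and $J_{\rm det}$ of (1) over admissible history-dependent policies that are randomized and deterministic, respectively.

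*Remark 1:* Requiring acceptance with maximal probability, as in [1], reduces to requiring it almost surely. The reduction is given in Appendix A.

A policy of finite cost completes infinitely many cycles almost surely. We therefore delete the states from which no admissible policy does so, together with the controls that can lead to them [5]. All notions below refer to the remaining, *feasible*, part of $\mathcal M$. We assume that it contains the support of $\iota$, since otherwise both values are infinite.

### B. MDP Construction

An *end component* is a strongly connected set of state–control pairs that is closed under transitions. Under every policy, the pairs used infinitely often almost surely form an end component [5], [7]. A pair is *branching* if it has at least two possible successors. A state is *live* if it belongs to an end component containing a branching pair.

For each $i$, take the maximal end components of the sub-MDP avoiding $B_i$, and retain those that meet both $F_i$ and $Q_\psi$. We call these the *components*, and write $F_C=F_i$ for such a component $C$.

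The *weight* of a walk is the number of times it enters a marked state. The *period* $d_C$ is the greatest common divisor of the weights of closed walks in $C$. Set

$$L=\operatorname{lcm}_C d_C.$$

Let $\chi_C(q)$ be the weight, modulo $d_C$, of a walk in $C$ from a fixed base state to $q$. It does not depend on the walk.

For a multiple $p$ of $L$, let $\mathcal M_p$ be the MDP on $Q\times\mathbb Z_p$ that also records the *counter* $N_t\bmod p$. Its initial distribution is denoted by $\iota_p$. A *sheet* $S=(C,j)$, with $j\in\mathbb Z_{d_C}$, determines the sub-MDP

$$S^p=\{(q,\ell)\in C\times\mathbb Z_p:\ \ell\equiv\chi_C(q)+j\pmod{d_C}\},$$

equipped with the controls of $C$. We identify $S$ with $S^L$, and call it *rigid* if it has no branching pair.

*Lemma 1:* Given $(q,\ell),(q',\ell')\in S^p$, every sufficiently large $n\equiv\ell'-\ell\pmod p$ is the weight of a walk in $S^p$ from the first state to the second. In particular, $S^p$ is an end component.

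The proof is given in Appendix A.

Two auxiliary policies will be useful. The *uniform policy* of a component chooses uniformly among that component's controls. The *fallback policy* heads for some component $C$, and then heads alternately for $F_C$ and $Q_\psi$ inside $C$. To head for a set means to use a fixed control that can reduce the graph distance to it, and each leg takes at least one step. The fallback policy is deterministic and admissible. Let $G$ be a computable bound on the expected time to the next marked visit under these policies, from any state and on any leg.

### C. Flows

For a nonnegative vector $x$ indexed by state–control pairs, put

$$\operatorname{out}_x(s)=\sum_u x(s,u),\qquad \operatorname{in}_x(s)=\sum_{s',u}x(s',u)P(s',u,s).$$

It is a *circulation* if $\operatorname{out}_x=\operatorname{in}_x$. The *mass* of a circulation on $S^p$ is its total outflow from marked states, divided by $p$. Its cost at counter $n$ is

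$$c_n(x)=\sum_{q,u}g(q,u)\,x((q,n\bmod p),u).$$

For a nonnegative vector $\alpha$ on the states of $\mathcal M_L$, let $\mathcal Z(\alpha)$ be the polytope of vectors $m=(m_S)$ for which there are $y,z\ge0$ satisfying

$$\operatorname{out}_y(s)+\sum_{S\ni s}z(s,S)=\alpha(s)+\operatorname{in}_y(s),\qquad m_S=\sum_{s\in S}z(s,S).\tag{2}$$

Consider policies that start from $\alpha$ and, after finite expected time, commit to a sheet containing the current state. The vectors of their commitment probabilities are exactly the points of $\mathcal Z(\alpha)$ (see Appendix A).

## III. Optimizing the Limiting Expected Cycle Time

### A. Linear Programming Characterization

Consider the program

$$\begin{aligned}
\text{minimize}\quad&\lambda\\
\text{subject to}\quad&m\in\mathcal Z(\iota_L),\\
&x_S\text{ is a circulation of mass }m_S\text{ on }S\quad\text{for every sheet }S,\\
&\textstyle\sum_S c_\ell(x_S)\le\lambda\quad\text{for every }\ell\in\mathbb Z_L.
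\end{aligned}\tag{3}$$

Two lemmas connect (3) with policies. The first turns circulations into bounds on individual cycles. Its proof is given in Appendix B.

*Lemma 2:* Suppose that, on an event $\mathcal A$, we take over control at a bounded stopping time. Let $\alpha(s)$ be the probability of taking over in state $s$ of $\mathcal M_L$. Let $m\in\mathcal Z(\alpha)$, let $p$ be a multiple of $L$, and let $x_S$ be a circulation on $S^p$ of mass at least $m_S$ for each $S$. For every $\varepsilon>0$, there is an almost surely accepted continuation with

$$\limsup_n\Big(\mathsf E[D_n\mathbf 1_{\mathcal A}]-\sum_Sc_n(x_S)\Big)\le\varepsilon.$$

If $\alpha$ is supported on live states, the continuation can be deterministic.

For the converse, a *one-cycle flow* in $S$ is a nonnegative vector, supported on pairs with one counter value, whose inflow and outflow agree at unmarked states. Its outflow and inflow vectors at marked states are denoted by $\operatorname{start}(x)$ and $\operatorname{end}(x)$. Their common total is its mass. A *chain* is a sequence of such flows $x_n$, defined for all large $n$, with counter $n\bmod L$ and $\operatorname{end}(x_n)=\operatorname{start}(x_{n+1})$. The uniform policy in steady state gives a *uniform chain* of mass one that costs at most $G$ per cycle.

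*Lemma 3:* Let $\pi$ be admissible with $J(\pi)<\infty$, and let $\varepsilon>0$. There are a time $t$ and a set $\mathcal H$ of histories of length $t$, of total probability at least $1-\varepsilon$, with the following property. Each $h\in\mathcal H$ ends in a sheet $S_h$ carrying a chain $(x^h_n)$ of mass $\Pr(h)$, and

$$\sum_{h\in\mathcal H}g\cdot x_n^h\le J(\pi)+(1+G)\varepsilon\quad\text{for all large }n.\tag{4}$$

If $\pi$ is deterministic and $S_h$ is rigid, this chain is $\Pr(h)$ times a single accepted walk.

*Theorem 1:* The optimal value of (3) is $J_{\rm ran}$. It is rational and computable in time polynomial in $L$ and the size of $\mathcal M$. If every state in the support of $\iota$ is live, then $J_{\rm det}=J_{\rm ran}$.

Lemma 3 and Theorem 1 are proved in Appendix C. With many components, $L$ can be superpolynomial in $|Q|$.

### B. Comparison With the ACPC

The optimizing step of [1] treats an MDP that is itself a single component. Its optimal ACPC is [7]

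$$\lambda^\star=\min\Big\{g\cdot x:\ x\text{ is a circulation on }\mathcal M,\ \sum_{q\in Q_\psi}\operatorname{out}_x(q)=1\Big\}.$$

*Corollary 1:* Suppose that $\mathcal M$ is its own unique component and has period $d$. Then $J_{\rm ran}$ is computable in polynomial time, and

$$\lambda^\star\le J_{\rm ran}\le d\lambda^\star.$$

The factor $d$ cannot be reduced. If $\mathcal M$ has a branching pair, then $J_{\rm det}=J_{\rm ran}$.

The proof is given in Appendix C. Thus the passage to the ACPC preserves the value on a single component of period one with a branching pair. In the model of [1], every component has a branching pair if some door has a random transition in each of its recurrent classes. Section IV shows that even when the values agree, stationary ACPC-optimal policies need not be optimal for (1).

### C. Undecidability for Deterministic Policies

*Theorem 2:* Consider instances of the model of [1] with the formula $\mathsf{GF}\psi$, one robot, a directed adjacency relation, integer travel times, and one door. The door is initially closed, opens with probability $1/2$ at each step, and then stays open.

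1) Given such an instance and an integer $\theta$, it is undecidable whether $J_{\rm det}\le\theta$. This remains true when every policy has ACPC equal to $\theta$.
2) In some such instances, $J_{\rm det}$ is attained, but not by any deterministic finite-memory policy.

The proof is given in Appendix D. The run in which the door opens at time $k$ has probability $2^{-k}$, and its route selects the $k$th column of an array of tiles. Travel times encode the colors of the tiles. The contributions of adjacent columns to $\mathsf E[D_n]-\theta$ cancel exactly when their colors match.

### D. Approximation of the Deterministic Value

*Theorem 3:* There is an algorithm that, given a finite MDP as in Section II and a rational $\eta>0$, returns a rational number within $\eta$ of $J_{\rm det}$. Deciding whether $J_{\rm det}\le\theta$ for rational $\theta$ is $\Pi^0_1$-complete.

The proof is given in Appendix E. Runs that reach a live state can extract random bits and are described by flows. The other runs cannot be subdivided at will, and the algorithm tracks finitely many of them individually. We make no efficiency claim for this algorithm.

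### E. Related Work

The closest work known to us concerns strongly synchronizing MDPs. Doyen, Massart, and Shirmohammadi [10] decide in polynomial time whether the probability of occupying a target set can be made to tend to one. This corresponds to the extreme threshold $1$ in (1) when all states are marked, target states cost $1$, and other states cost $2$. Theorem 1 determines the value for arbitrary positive costs, with cycles of random length and a temporal logic constraint. Products with a cyclic counter also appear in [10].

Program (3) has the form of the multiobjective mean-payoff program of Brázdil *et al.* [9], applied to $\mathcal M_L$. That program constrains long-run averages. The additional point here is that these $L$ averages characterize the best asymptotic bound on individual cycles. Our use of long optimizing blocks separated by accepting visits follows [4].

The expectation of a limit superior, studied in [11], [12], is a different criterion from (1), as noted in [12]. Constraints on the state distribution at all times are studied in [13], and related questions are Skolem-hard already for Markov chains [14]. The classical undecidability results for probabilistic automata and planning [15], [16] rely on the controller not seeing the state. We borrow from that literature the idea of storing symbols in the digits of a probability. In Theorem 2, however, the controller observes the entire history.

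## IV. Case Study

A robot starts in room $v_0$, and all three rooms $v_0,v_A,v_B$ satisfy $\psi$. The loop through $v_A$ has travel times $1$ and $9$, in this order. The loop through $v_B$ has travel times $8$ and $4$. No other moves are available, so $d=2$.

The first loop gives the optimal ACPC of $5$. A deterministic policy has $J=9$ if it uses that loop infinitely often, and $J=8$ otherwise. Program (3) becomes

$$\min_{0\le a\le1}\max\{8-7a,\ 4+5a\}=17/3.$$

Next add a door that the robot never crosses, and that is open independently with probability $1/2$ at each step. Finally, add a self-loop of duration $10$ at $v_0$, which makes $d=1$. Theorem 1 and Corollary 1 give the following values.

| Environment | Optimal ACPC | $J_{\rm ran}$ | $J_{\rm det}$ |
|---|---|---|---|
| Two loops | $5$ | $17/3$ | $8$ |
| With the unused door | $5$ | $17/3$ | $17/3$ |
| With the door and self-loop | $5$ | $5$ | $5$ |

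In all three environments, a stationary ACPC-optimal policy always takes the first loop and has $J=9$.

## V. Conclusion

We characterized the optimal limiting expected cycle time for randomized policies, and for deterministic policies that start in live states. For general finite MDPs, the deterministic value is approximable, but its exact comparison with a threshold is undecidable. We have not settled decidability when every component has a branching pair but the initial state is not live. The complexity of approximation also remains open.

## Appendix A: Proofs for Section II

*Proof of Remark 1:* Let $v(q)$ be the maximal acceptance probability from $q$. Keep only the controls that preserve $v$ in expectation, and additionally accept every run that enters the closed set $\{v=0\}$.

Under a maximizing policy, the conditional acceptance probability at time $t$ equals $v(q_t)$. Such a policy uses only retained controls. By Lévy's zero–one law, almost every rejected run enters $\{v=0\}$.

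Conversely, under a policy admissible in the modified MDP, $v(q_t)$ is a martingale in $[0,1]$ whose limit vanishes on almost every originally rejected run. The original acceptance probability is therefore at least $\mathsf E[v(q_0)]$. ∎

*Proof of Lemma 1:* The weights of closed walks at $q$ form an additive semigroup. Its greatest common divisor is $d_C$, since any closed walk in $C$ can be inserted into one based at $q$. It therefore contains all large multiples of $d_C$. Follow such a closed walk by a fixed walk from $q$ to $q'$, whose weight is congruent to $\ell'-\ell$ modulo $d_C$. ∎

*Interpretation of (2):* The expected pair counts and commitment probabilities of a committing policy satisfy (2).

Conversely, given $y,z$, choose controls and commitments at $s$ proportionally to $y(s,\cdot)$ and $z(s,\cdot)$. The expected visit counts are the least nonnegative solution of this policy's balance equations. The left-hand side of the first equation in (2) is another solution. Hence the expected commitment time is finite, and the commitment probabilities are at most $z$. Both have total $\sum_s\alpha(s)$, so they are equal. ∎

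## Appendix B: Proof of Lemma 2

We first realize a circulation $x$ of mass one on a single $S^p$, up to an arbitrarily small error.

*Step 1: Sheets with a branching pair.* Write $x=\sum_i a_i\mu_i$, where $a_i>0$ and $\mu_i$ is the stationary pair distribution of a recurrent class of a deterministic stationary policy. To obtain this decomposition, repeatedly choose one control at each state in the support of $x$, take a recurrent class, and subtract the largest possible multiple of its stationary distribution.

Fix a marked state $s^*$. Choose closed walks $X,Y$ at $s^*$ that agree up to a branching pair and differ in its outcome. By Lemma 1, there are closed walks $W,W'$ at $s^*$ whose weights differ by $p$. The walks $XYW$ and $YXW'$ then differ in weight by $p$, and first diverge at a random outcome. One deterministic policy can therefore follow each with positive probability.

For a large integer $N$, repeat the following block, starting from $s^*$.

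1) Follow these two walks until one is completed or the history leaves both. In the latter case, return to $s^*$.
2) Visit $F_C$.
3) For each $i$, go to the class of $\mu_i$ and use its policy for $\lfloor Na_i\rfloor$ steps.
4) Return to $s^*$.

The blocks are independent and identically distributed. Their expected pair counts are $\bar x=Nx+O(1)$, so their mean weight is $\bar w=Np+O(1)$. Every block weight is a multiple of $p$, and two possible weights differ by $p$.

By the renewal theorem [18, Ch. XIII], the probability that a block starts $kp$ cycles after the first block tends to $p/\bar w$. Convolve these probabilities with the summable sequence of expected cycle costs within one block. This gives

$$\mathsf E[D_n]-\frac p{\bar w}c_n(\bar x)\to0,\qquad \frac p{\bar w}c_n(\bar x)=c_n(x)+O(1/N).$$

The same convolution bounds every expected cycle cost by the expected cost of a block.

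*Step 2: Rigid sheets.* Approximate $x$ by a strictly positive rational circulation of mass one, again denoted by $x$. Choose $N$ so that $Nx$ is integral. Since $S^p$ is strongly connected, $Nx$ is the edge count of one Euler tour. This tour meets $F_C$ and has $Np$ cycles, which we number consistently with the counter.

For $0\le i<N$, Lemma 1 applied to $S^{Np}$ gives a deterministic policy that joins the tour in a bounded number of steps, so that thereafter its $n$th cycle is cycle $n+ip\bmod Np$ of the tour. If $i$ is uniform, the expected cost of that cycle is $c_n(Nx)/N=c_n(x)$.

*Step 3: Combining the sheets.* Run a committing policy for $m$ up to a fixed time by which it has failed to commit with probability at most $\varepsilon/(2G)$. On failure, use the fallback policy. After commitment to $S$, apply Step 1 or 2, with error at most $\varepsilon/2$, to $x_S$ normalized to mass one.

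The cost incurred before the blocks, tour, or fallback begin has finite expectation. Its expected contribution to cycle $n$ therefore tends to zero. The fallback contributes at most $\varepsilon/2$. By dominated convergence over the starting count, sheet $S$ contributes at most $c_n(x_S)+m_S\varepsilon/2+o(1)$. This proves the stated bound.

*Step 4: Removing randomization.* The policy of Step 3 makes boundedly many random choices, each from a finite set. It is thus a finite mixture of deterministic policies.

Suppose that control is taken over at $(q,\ell)$ with $q$ live. Repeating closed walks $L$ times shows that $(q,\ell)$ lies in an end component of $\mathcal M_L$ with a branching pair. A deterministic policy can visit this pair repeatedly and obtain independent, identically distributed outcomes. Von Neumann's procedure [17] turns them into fair bits. These bits sample the finite mixture exactly, in finite expected time. The policy then returns to $(q,\ell)$ and follows the sampled policy.

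This prefix has finite expected cost. Its duration affects neither the commitment probabilities nor the limiting costs in Steps 1 and 2, which are indexed by the absolute cycle number. The bound is unchanged. ∎

## Appendix C: Proofs of Lemma 3, Theorem 1, and Corollary 1

*Proof of Lemma 3:* Almost surely, the run eventually uses only pairs of some sheet and visits its set $F_C$ infinitely often. Let $\Sigma$ be the first such sheet in a fixed order. Let $\Sigma_t$ be a most likely value of $\Sigma$ given the history up to time $t$. By Lévy's zero–one law, $\Sigma_t=\Sigma$ eventually, almost surely.

For large $t$, the following event therefore has probability at least $1-\varepsilon$: $\Sigma_t=\Sigma$, and only pairs of $\Sigma$ are used from time $t$ on. Let $\mathcal H$ consist of the histories given which this event has positive probability, and let $S_h$ be the corresponding value of $\Sigma_t$.

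After $h$, follow $\pi$ until it first selects a pair outside $S_h$. From that step on, use the uniform policy of $S_h$ instead. The total probability of switching is at most $\varepsilon$. Let $x^h_n$ be the expected pair counts of cycle $n$ in this modified process, restricted to the event $h$. For large $n$ these form a chain of mass $\Pr(h)$, and

$$\sum_h g\cdot x_n^h\le\mathsf E_\pi[D_n]+\varepsilon G.$$

This gives (4). If $\pi$ is deterministic and $S_h$ is rigid, a continuation that stays in $S_h$ has no random step. It is then the only continuation of $h$, and it is accepted. ∎

*Proof of Theorem 1:* Lemma 2 with $\alpha=\iota_L$ and $p=L$ bounds $J_{\rm ran}$ by the value of (3). It gives the same bound for $J_{\rm det}$ when the initial states are live.

Conversely, apply Lemma 3 to an admissible policy $\pi$ of finite cost. Commit to $S_h$ after $h\in\mathcal H$. After any other history of length $t$, head for a sheet and commit to it. This defines $m\in\mathcal Z(\iota_L)$.

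In each sheet, sum the chains $x^h_n$ and add a multiple of the uniform chain to reach mass $m_S$. The added masses total at most $\varepsilon$. The resulting chains satisfy

$$\sum_S g\cdot x^S_n\le J(\pi)+(1+2G)\varepsilon\quad\text{for all }n\ge n_0,\tag{5}$$

for some $n_0$. They are bounded because $g>0$. Along a subsequence, the vectors

$$\frac1N\sum_{n=n_0}^{n_0+NL-1}x_n^S$$

converge simultaneously for all $S$. Their imbalances telescope and are $O(1/N)$, so the limits are circulations of masses $m_S$. Averaging (5) within each residue class modulo $L$ shows that the limits satisfy (3) with $\lambda=J(\pi)+(1+2G)\varepsilon$. Let $\varepsilon\to0$.

The components and their periods are computable in polynomial time, and (3) has size polynomial in $L$ and the size of $\mathcal M$. ∎

*Proof of Corollary 1:* Here $L=d\le|Q|$, and every sheet is a copy of $\mathcal M$. A circulation of mass $m_S$ costs at least $dm_S\lambda^\star$ in total. Averaging the $d$ cost constraints in (3) gives $\lambda\ge\lambda^\star$. If $x^\star$ attains $\lambda^\star$, the choice $x_S=dm_Sx^\star$ is feasible with $\lambda=d\lambda^\star$.

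For sharpness, take a directed ring of $d$ marked states, with one move of duration $T\ge1$ and all others of duration $1$. The ratio of the two values is $dT/(T+d-1)$, which tends to $d$. Finally, if there is a branching pair, all states are live. ∎

## Appendix D: Proof of Theorem 2

A Wang tile is a unit square with colored sides. Berger [8] proved that it is undecidable whether translates of a given finite tile set can tile the plane with matching colors. His reduction from nonhalting shows that this problem is $\Pi^0_1$-hard. He also constructed a set that tiles the plane but has no periodic tiling. By compactness, a set that does not tile the plane fails to tile some finite square.

*Construction.* Let the colors be $1,\dots,c$. Repeatedly delete tiles on top of which no remaining tile fits. This does not affect tilings of the plane. For each color, add a *border tile* with that color on its east side and color $0$ on its other sides. Set $\theta=2c+1$, and choose $h\ge2$ with $2^h\ge2c+1$.

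The rooms are $v_0$, $v_1$, and $(\tau,i)$ for every tile $\tau$ and $0\le i<2h$. Every room satisfies $\psi$. The robot starts in $v_0$, where its only control is to try the door to $v_1$. As in [1], trying a closed door leaves it in $v_0$. From $v_1$ it may move to any $(\tau,0)$. All these moves take one time unit.

From $(\tau,i)$ with $i<2h-1$, the robot must move to $(\tau,i+1)$. From $(\tau,2h-1)$, it moves to any $(\tau',0)$ such that $\tau'$ fits on top of $\tau$. A move out of $(\tau,i)$ takes time

$$\theta+a(\tau,i)-2b(\tau,i),$$

where

$$\begin{aligned}
a(\tau,1)&=\operatorname{east}(\tau),&a(\tau,h+1)&=-\operatorname{east}(\tau),\\
b(\tau,0)&=\operatorname{west}(\tau),&b(\tau,h)&=-\operatorname{west}(\tau),
\end{aligned}$$

and all other values of $a$ and $b$ are zero.

Travel times lie in $\{1,\dots,4c+1\}$, and $D_n$ is the duration of the $n$th move. Every policy is admissible. The $2h$ moves belonging to a tile take total time $2h\theta$, so every policy has ACPC $\theta$.

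*Policies as arrays.* The door opens at time $k\ge1$ with probability $2^{-k}$. Under a deterministic policy, $k$ determines the whole run, and hence a sequence of tiles $\tau_{k,0},\tau_{k,1},\dots$ that match vertically. Conversely, any array with vertically matching columns is produced by a deterministic policy.

Define the horizontal mismatches

$$\Delta_{k,r}=\operatorname{east}(\tau_{k,r})-\operatorname{west}(\tau_{k+1,r}),\qquad k,r\ge0,$$

with the convention $\operatorname{east}(\tau_{0,r})=0$.

In run $k$, move number $k+3+i$ leaves room $(\tau_{k,\lfloor i/(2h)\rfloor},\,i\bmod2h)$. Let $a_k(i)$ and $b_k(i)$ be the values of $a$ and $b$ at this room. Set both to zero for $i<0$, and set $a_0\equiv0$. Since $2\cdot2^{-(k+1)}=2^{-k}$, regrouping gives

$$\mathsf E[D_{N+3}]=\theta-(\theta-1)2^{-N}+\sum_{k\ge0}2^{-k}e_k(N-k),\tag{6}$$

where

$$e_k(i)=a_k(i)-b_{k+1}(i-1)=\begin{cases}\Delta_{k,r},&i=2hr+1,\ r\ge0,\\-\Delta_{k,r},&i=2hr+h+1,\ r\ge0,\\0,&\text{otherwise.}\end{cases}$$

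Call $k$ *defective* if $\Delta_{k,r}\ne0$ for infinitely many $r$. If no index is defective, each term of the sum in (6) is eventually zero. Since $|e_k|\le c$, we obtain $J=\theta$.

Otherwise, let $k$ be the least defective index. For large $N$, all terms with smaller indices vanish. Each mismatch occurs with both signs, so $e_k(N-k)\ge1$ for infinitely many $N$. For those $N$, the remaining nonzero terms have indices among $k+h,k+2h,\dots$. Therefore

$$J\ge\theta+2^{-k}\Big(1-\frac c{2^h-1}\Big)\ge\theta+2^{-k-1}.\tag{7}$$

*Proof of 1).* If the original set tiles the plane, take columns $2,3,\dots$ from a tiling and fill column $1$ with matching border tiles. All mismatches vanish, so $J_{\rm det}=\theta$, and this value is attained.

If the set does not tile the plane, it fails to tile some $\kappa\times\kappa$ square. Suppose that a policy had no defective index $k\le\kappa$. In all sufficiently high rows, columns $1,\dots,\kappa+1$ would then match horizontally. Every east color is nonzero, so columns $2,\dots,\kappa+1$ would contain only original tiles in those rows. They would tile the forbidden square. Hence (7) gives $J_{\rm det}\ge\theta+2^{-\kappa-1}$.

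Thus $J_{\rm det}\le\theta$ if and only if the original set tiles the plane.

*Proof of 2).* Start with an aperiodic tile set, so that $J_{\rm det}=\theta$ is attained. Under a deterministic finite-memory policy, a column is determined by the memory on arrival in $v_1$. There are finitely many distinct columns, and each is eventually periodic. Choose equal columns $k'>k\ge2$.

If $J=\theta$, no index is defective. In sufficiently high rows, columns $k,\dots,k'$ then consist of original tiles, match horizontally, and have a common vertical period. Repeating the resulting rectangle gives a periodic tiling, a contradiction. ∎

## Appendix E: Proof of Theorem 3

Fix a rational $\varepsilon>0$. We construct finitely many linear programs whose least value $\Lambda$ satisfies

$$|\Lambda-J_{\rm det}|\le(2+2G)\varepsilon.\tag{8}$$

*Step 1: Constants.* Stop $\mathcal M_L$ at its first live state. No end component of the stopped MDP contains a branching pair. The maximal expected number of branching pairs used before stopping is therefore finite and computable [6], [7]. By Markov's inequality, we can compute $K$ such that this number exceeds $K$ with probability at most $\varepsilon$ under every policy. Set $H=(K+1)|Q|L$.

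For each sheet, let $A_S$ be the transition matrix between successive marked states under the uniform policy. By Lemma 1, it is irreducible of period $L$, and its cyclic classes are given by the counter. Let $\nu^S_n$ be its stationary vector normalized on class $n\bmod L$.

For zero-sum vectors $e$ supported on one class, $\|eA_S^k\|_1\le\gamma_k\|e\|_1$, where $(\gamma_k)$ is a computable geometrically decaying sequence valid for all sheets. Choose a rational $B$ such that $B$ times the smallest positive entry of any $\nu^S_n$ is at least $\sum_k\gamma_k$. Choose a rational $\delta>0$ such that $B\delta G$ times the number of sheets is at most $\varepsilon$.

Partition the unit cube indexed by the marked states of all sheets into finitely many cells of $\ell_1$-diameter at most $\delta$. Put

$$M=|Q|^{H+1},\qquad V=L|Q|^M\cdot(\text{number of cells}).$$

*Step 2: The programs.* A *prefix* is a deterministic policy on $\mathcal M_L$, stopped after at most $H$ steps. Each of its at most $M$ terminal histories receives one of three labels.

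- An *atom* is assigned a rigid sheet containing its last state.
- A *free* history must end in a live state.
- The remaining histories are *lost*. Their total probability must be at most $2\varepsilon$.

Let $\alpha$ be the subprobability distribution of the last states of the free histories. A *schedule* for this prefix consists of the following data.

1) A multiple $p$ of $L$ with $p\le(M+1)V$.
2) For each atom $a$, a closed walk in its sheet that meets $F_C$ and has $p$ cycles, each of at most $2|Q|$ steps. The cycles are numbered by $\mathbb Z_p$, consistently with the counter, and have costs $D^a_n$.
3) A vector $m\in\mathcal Z(\alpha)$ and one-cycle flows $x^S_n$, $n\in\mathbb Z_p$, of mass $m_S$ and counter $n\bmod L$, such that
$$\|\operatorname{end}(x^S_{n-1})-\operatorname{start}(x^S_n)\|_1\le\delta.\tag{9}$$

The *height* of the schedule is

$$\max_{n\in\mathbb Z_p}\Big(\sum_a\Pr(a)D_n^a+\sum_S g\cdot x_n^S\Big).$$

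There are finitely many prefixes and choices in 1) and 2). For each, minimizing the height over 3) is a linear program. Let $\Lambda$ be the least resulting value.

*Step 3: From a policy to a schedule.* Apply Lemma 3 to a deterministic admissible policy $\pi$ of finite cost. Stop each history at the first of the following events, giving priority in the order listed.

- It reaches a live state. Label it free.
- It reaches time $t$. Label it an atom if it belongs to $\mathcal H$, and lost otherwise.
- It is about to use its $(K+1)$th branching pair. Label it lost.

The lost probability is at most $2\varepsilon$. The sheet $S_h$ of an atom $h$ is rigid, since its last state is not live.

Between branchings, the history tree consists of single walks in $\mathcal M_L$. Erasing their loops changes neither the terminal states nor their probabilities, and leaves a tree of depth at most $H$. We have obtained a prefix.

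Combine the chains of the histories in $\mathcal H$ that extend the original free histories, and complete their masses as in the proof of Theorem 1. This gives $m\in\mathcal Z(\alpha)$ and chains $x^S_n$ of masses $m_S$. Together with the accepted walks of the atoms, they cost at most $J(\pi)+(1+2G)\varepsilon$ in every late cycle.

Associate with $n$ a node that records $n\bmod L$, the states of the atoms at the start of cycle $n$, and the cell containing $(\operatorname{start}(x_n^S))_S$. There are at most $V$ nodes. Regard cycle $n$ as an edge from its node to that of $n+1$.

After finitely many cycles are discarded, this graph is strongly connected and all its edges obey the cost bound. For each atom, it contains an edge during which that atom visits its set $F_C$. Some nonempty closed walk of length $p\le(M+1)V$ therefore includes such an edge for every atom. Its length is a multiple of $L$.

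Along this closed walk, the walks of the atoms concatenate exactly and the flows satisfy (9). Within each cycle of an atom, erase loops while retaining one visit to $F_C$, if there is one. This leaves at most $2|Q|$ steps and does not increase the cost. Thus

$$\Lambda\le J(\pi)+(1+2G)\varepsilon.$$

*Step 4: From a schedule to a policy.* Take a schedule of height $\Lambda$. We first repair the errors in (9). Fix a sheet, omit its index, and put

$$e_n=\operatorname{end}(x_{n-1})-\operatorname{start}(x_n),\qquad \rho_n=B\delta\,\nu_n+\sum_{k\ge0}e_{n-k}A^k,$$

with indices modulo $p$. Each $e_n$ has zero sum. By the choice of $B$, the vector $\rho_n$ is nonnegative. It has mass $B\delta$ and satisfies $\rho_n=\rho_{n-1}A+e_n$.

Add to $x_n$ the one-cycle flow of the uniform policy started from $\rho_n$, and call the result $x'_n$. Then

$$\operatorname{start}(x'_n)=\operatorname{start}(x_n)+\rho_n=\operatorname{end}(x_{n-1})+\rho_{n-1}A=\operatorname{end}(x'_{n-1}).$$

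The flows $x'_n$ thus form a circulation on $S^p$ of mass at least $m_S$. Over all sheets, the repair adds at most $\varepsilon$ to the cost of each cycle.

Now execute the prefix. After a lost history, use the fallback policy. After an atom, join its closed walk with the prescribed alignment modulo $p$, which is possible by Lemma 1. After a free history, use the deterministic continuation of Lemma 2 for the repaired circulations. This policy is deterministic and admissible, and its cost is at most $\Lambda+2\varepsilon+2\varepsilon G$. This proves (8), and we take $\varepsilon=\eta/(2+2G)$.

Finally, if $J_{\rm det}>\theta$, a sufficiently accurate approximation certifies this inequality. The problem $J_{\rm det}\le\theta$ therefore belongs to $\Pi^0_1$, and Appendix D gives hardness. ∎
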